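# Reward-Doubling Strategies for Betting with Restricted Wagers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose gamblers betting on a binary sequence must take their wagers from a set $B$. Can they get rich on every sequence on which a given unrestricted gambler does? Existing characterizations require $B$ to stay away from zero. We treat sets that accumulate at zero. A single gambler suffices if and only if every small $u$ lies within $O(u^2)$ of $B$, so the wagers $\{1/n\}$ are as good as the reals. With wagers $\{n^{-p}\}$, a team of $k$ gamblers suffices if and only if $(1+1/p)^k\ge2$. With wagers $\{2^{-n}\}$, even countably many gamblers fail, although one randomized gambler succeeds. These results settle two questions left open by Bavly and Peretz.

## 1 Introduction

Betting is a standard way to measure how predictable a sequence is, and the verdict depends on which wagers are allowed [3, 10]. Chalcraft et al. [6] proved that one finite wager set is as powerful as another exactly when it contains a scaled copy of it, and asked about infinite sets. Bavly and Peretz [2] extended this criterion to two large classes of infinite sets. In all these cases an imitator must copy wagers essentially exactly, because the casino can turn every rounding error against him.

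We show that the picture changes when arbitrarily small wagers are available. The tool comes from unconstrained online learning. Streeter and McMahan [11] showed that a learner who raises his stakes only out of his winnings can risk at most $\epsilon$, and still earn a reward exponential in the sum of the gradients. We run such a learner on the *rounding errors of another gambler*. A casino that exploits the first gambler then enriches the second. The second gambler must round too, but his errors are smaller, and a third can bet on those. This cascade turns out to be optimal for the sets $\{n^{-p}\}$. It has consequences in two settings.

**Algorithmic Randomness.** A sequence is computably random if no computable gambler gets rich on it. Restricting wagers to integers gives a strictly weaker notion [3]. For regularly spaced wagers $b_1>b_2>\cdots\to0$ we obtain a dichotomy. If $b_n$ decays at most polynomially, the restricted notion is exactly computable randomness. Otherwise it does not even imply the much weaker Kurtz randomness.

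**Betting with Finite Precision.** Suppose wagers in $[2^{-j},2^{-j+1})$ carry $m(j)$ binary digits after the leading one, with $m$ nondecreasing. By our results, one gambler can imitate unrestricted betting if and only if $m(j)\ge j-O(1)$. A team can do so if and only if $m(j)=\Omega(j)$.

**Notation and Problem Statement.** A casino announces outcomes $s_1,s_2,\ldots\in\{-1,1\}$. A *gambler* (or martingale) has initial wealth $N_0\ge0$. On round $t$ he places a signed wager $x_t$, a function of $s_1,\dots,s_{t-1}$ with $|x_t|\le N_{t-1}$, and his wealth becomes
$$N_t=N_{t-1}+s_tx_t.$$
He *succeeds* if $N_t\to\infty$. For $B\subseteq[0,\infty)$, he is a *$B$-gambler* if always $|x_t|\in B$. Passing is allowed, so $0$ is understood to belong to every wager set. Gamblers cannot transfer money to one another.

Following [2], $B$ *anticipates* $A$ if for every $A$-gambler, called the *leader*, there are countably many $B$-gamblers such that on every sequence where the leader succeeds, one of them does too. It *singly anticipates* $A$ if one $B$-gambler is always enough. We call $B$

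- *universal* if it anticipates $[0,\infty)$;
- *$k$-universal* if $k$ gamblers always suffice for this;
- *randomly universal* if for every leader there is a randomly chosen $B$-gambler who succeeds with probability one on each fixed sequence where the leader succeeds.

We write $M_t$ for the leader's wealth and $\alpha_t\in[-1,1]$ for the signed fraction she wagers, so $M_t=M_{t-1}(1+s_t\alpha_t)$.

A set $S\subseteq\mathbb R$ is *$q$-dense* if $\operatorname{dist}(u,S)=O(u^q)$ as $u\downarrow0$. The set $B$ has *bounded ratios* if, for some $C\ge1$ and $v_0>0$, it meets $[v,Cv]$ for all $v\in(0,v_0]$. A sequence $b_1>b_2>\cdots\to0$ is *regular* if, for some $C$,
$$\log(b_n/b_{n+1})\le C\log(b_m/b_{m+1})\qquad\text{whenever }m\le n.$$
This covers log-convex sequences, such as $n^{-p}$, $e^{-\sqrt n}$ and $2^{-n}$, and the finite-precision sets above.

Our results do not depend on the convention for success. The strategies reach $N_t\to\infty$ whenever $M_t$ is merely unbounded, and the lower bounds keep $N_t$ bounded while $M_t\to\infty$. Passing is also inessential. Our strategies use sets that accumulate at zero, so a pass on round $t$ can be replaced by a wager below $2^{-t}$, paid from one extra unit of capital.

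**Comparison of Wager Sets.** Bavly and Peretz [2] leave two questions open. Is anticipation always the same as single anticipation? And how do sets that accumulate at zero, such as $\{2^{-n}\}$, $\{1/n\}$ and $[0,\infty)$, compare? Table 1 answers both.

| Imitator | Wager sets covered | Can imitate every leader if and only if |
|---|---|---|
| One gambler | all $B$ | $B$ is $2$-dense |
| $k$ gamblers | $\{n^{-p}\}$ | $(1+1/p)^k\ge2$ |
| Countably many gamblers | regular $\{b_n\}$ | $b_n\ge n^{-p}$ for some $p$ and all large $n$ |
| One randomized gambler | all $B$ | $B$ has bounded ratios |

*Table 1: The criteria proved in Theorems 4, 8 and 9.*

The set $\{n^{-2}\}$ is $2$-universal but not $1$-universal, so the two notions of anticipation differ. In fact every finite team size is the minimum for some $p$. The set $\{1/n\}$ singly anticipates $[0,\infty)$. The set $\{2^{-n}\}$ does not anticipate $[0,\infty)$, and therefore does not anticipate $\{1/n\}$.

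**Related Work.** The closest results are those of [2]. If $A$ is bounded and $B\setminus\{0\}$ is bounded away from zero, or if $B$ is well ordered, then $B$ anticipates $A$ exactly when its closure contains $rA$ for some $r>0$. That paper also notes that a varying scale factor can help outside these classes, with each wager still copied exactly at the current scale. Teutsch [12] and Peretz [10] compare success criteria under restricted wagers. Barmpalias and Fang [1] let the granularity of wagers shrink with time, whereas our $B$ is fixed. Buss and Minnes [4] study randomized gamblers with unrestricted wagers.

Several of our ingredients are borrowed. Exponential reward from a constant budget, and eras with summable budgets, come from [11]. We use the proportional-betting form of this idea [9], analyzed with the logarithmic inequality used in [5]. Cutkosky [7] combines learners by exploiting their constant regret at the origin. Casinos that choose the outcome by comparing a wager with a threshold appear in [2, 6, 10].

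## 2 Reward and Success

This section reduces universality to a guarantee on reward under a small budget. We use the inequalities
$$\log(1+z)\ge z-z^2\quad(|z|\le\tfrac12),\qquad \log(1+z)\le z-\tfrac14z^2\quad(-1<z\le1).\tag{1}$$
Summing the first over rounds gives the following bound.

**Lemma 1.** *A purse that starts at $y_0>0$, and on round $i$ wagers a signed fraction $f_i\in[-\frac12,\frac12]$ of its contents, satisfies*
$$y_t\ge y_0\exp\Big(\sum_{i\le t}s_if_i-\sum_{i\le t}f_i^2\Big).$$

As in [11], the possible loss $y_0$ enters only as a prefactor. Shrinking it delays a large reward but does not prevent it. The next theorem turns this into success.

**Theorem 2.** *Suppose that for every leader and every $\epsilon\in(0,1)$ there are $k$ $B$-gamblers, each with initial wealth $\epsilon$, such that on every sequence where the leader's wealth is unbounded, one of them reaches wealth at least $1$. Then $B$ is $k$-universal. If one randomized $B$-gambler does this with probability one, then $B$ is randomly universal.*

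*Proof.* Give each member of the team a reserve of $1$ and an empty bank. Play proceeds in eras $j=1,2,\ldots$. At the start of era $j$, each member moves $2^{-j}$ from his reserve to a purse. The purses follow the assumed strategies against the leader's continuation from the current history. When some purse reaches $1$, every member banks his purse and the era ends.

The reserves cover all eras, and banked money is never wagered. If $M_t$ is unbounded, every era ends (almost surely, in the randomized case). Some member then banks at least $1$ infinitely often, so his wealth tends to infinity. ∎

## 3 Betting on Rounding Errors

Let $B$ be $q$-dense with $q>1$. Since $0\in B$, we can fix $C\ge1$ and a rounding map $\rho:[-1,1]\to B\cup(-B)$ with
$$|\rho(v)-v|\le C|v|^q.\tag{2}$$

### 3.1 Analysis for One Gambler

Suppose a gambler with purse $y<1$ aims to wager the fraction $c\alpha_t$, where $c$ is a small constant. By (1), his log-wealth would grow by at least $cs_t\alpha_t-c^2\alpha_t^2$, while $c\log M_t$ grows by at most $cs_t\alpha_t-c\alpha_t^2/4$. Betting cautiously therefore leaves a surplus of order $c\alpha_t^2$, whatever the outcome.

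Rounding changes his fraction by at most $C|c\alpha_t|^q$. When $q=2$, the surplus covers this error. When $q<2$, the error can exceed the surplus for small $\alpha_t$, and we pass it to another gambler.

### 3.2 Extension to $k$ Gamblers

Each member bets on whatever part of the target fraction his predecessors left unplaced. Let $D=C^{1/(q-1)}$, and fix a rational $c$ with $0<c\le1/(4D+16k)$.

> **Algorithm 1: Cascade**
>
> **Parameter:** budget $\epsilon\in(0,1)$. Initialize $y_1,\dots,y_k\leftarrow\epsilon$.
>
> On each round $t$, while $\max_e y_e<1$:
> 1. Set $u_0\leftarrow c\alpha_t$.
> 2. For $e=1,\dots,k$: member $e$ wagers $x_e=\rho(y_eu_{e-1})$, and $u_e\leftarrow u_{e-1}-x_e/y_e$.
> 3. Observe $s_t$, and set $y_e\leftarrow y_e+s_tx_e$ for every $e$.

All these quantities are functions of past outcomes, so each member can compute his wager on his own.

**Theorem 3.** *If $B$ is $q$-dense with $q>1$ and $q^k\ge2$, then $B$ is $k$-universal.*

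*Proof.* Fix a sequence on which $M_t$ is unbounded. In particular, $M_t>0$ for all $t$. Consider a round on which every $y_e\in(0,1)$. By (2),
$$|u_e|\le Cy_e^{q-1}|u_{e-1}|^q\le C|u_{e-1}|^q,$$
and so $D|u_e|\le(D|u_{e-1}|)^q$. Since $D|u_0|\le1$, induction on $e$ gives
$$|u_e|\le|u_0|\ \text{ for all }e,\qquad D|u_k|\le(D|u_0|)^{q^k}\le D^2u_0^2.$$

Member $e$ wagers the fraction $f_e=u_{e-1}-u_e$, and $|f_e|\le2|u_0|\le\frac12$. His wager is therefore legal and his purse stays positive. The fractions sum to $u_0-u_k$. Using both parts of (1),
$$\sum_{e=1}^k\log(1+s_tf_e)\ \ge\ s_tu_0-(D+4k)u_0^2\ \ge\ c\Big(s_t\alpha_t-\frac{\alpha_t^2}{4}\Big)\ \ge\ c\log(1+s_t\alpha_t).$$
Summing over rounds shows that, as long as the algorithm runs,
$$\prod_{e=1}^k y_e\ \ge\ \epsilon^k\,(M_t/M_0)^c.$$
The right side is unbounded, so some purse reaches $1$. Theorem 2 completes the proof. ∎

## 4 A Randomized Gambler

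The exponent $2^{1/k}$ required by Theorem 3 tends to $1$ as the team grows. A gambler who rounds without bias can handle the limiting case alone.

**Theorem 4.** *If $B$ has bounded ratios, then $B$ is randomly universal.*

*Proof.* Take $C$ and $v_0$ from the definition, and let $c=\min\{v_0,1/(8C^2)\}$. The gambler passes if $\alpha_t=0$. Otherwise, holding a purse $y<1$, he sets $v=cy|\alpha_t|$ and picks $b\in B\cap[v,Cv]$. He wagers $b$ on the leader's side with probability $v/b$, and passes with the remaining probability.

His signed fraction $f$ satisfies $\mathbb Ef=c\alpha_t$ and $|f|\le Cc|\alpha_t|\le\frac12$. Fix a sequence on which $M_t$ is unbounded. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le\frac12$, conditionally on the past we have
$$\mathbb E\frac1{1+s_tf}\le1-c\Big(s_t\alpha_t-\frac{\alpha_t^2}4\Big)\le1-c\log(1+s_t\alpha_t)\le(1+s_t\alpha_t)^{-c}.$$
Thus $M_t^c/y_t$, stopped when the purse reaches $1$, is a nonnegative supermartingale, and so is almost surely bounded. It would be unbounded if the purse stayed below $1$ forever. Hence the purse reaches $1$ almost surely, and Theorem 2 applies. ∎

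## 5 Lower Bounds

All our lower bounds use the same kind of leader. In a *$\beta$-epoch*, where $0<\beta\le\frac12$, she starts with a stake of $1$ and wagers the fraction $\beta$ of her current stake on $+1$ until it reaches at least $2$. The stake never exceeds $3$. A *doubling leader* starts with wealth $1$ and plays one epoch after another, choosing each $\beta$ from the history so far. Her wealth is at least $j-1$ during epoch $j$, so she succeeds whenever all epochs end.

For $\theta\in(0,1]$, define the set of net wagers that $k$ gamblers can form from small bets:
$$S_k(\theta)=\{x_1+\dots+x_k:\ |x_e|\in B\cap[0,\theta]\text{ for all }e\}.$$

**Lemma 5.** *Suppose $S_k(\theta)$ is not $2$-dense. For every $R\ge1$ and $\delta\in(0,1]$ there are $\beta$ and $T$ with the following property. Against any $k$ $B$-gamblers, from any history at which their total wealth is at most $R$, the casino can complete a $\beta$-epoch within $T$ rounds, while their total wealth never exceeds its starting value by more than $\delta$.*

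The casino takes a threshold $u$ inside a wide gap of $S_k(\theta)$, and announces $-1$ when the team's net wager exceeds $u$. The team then falls steadily behind a gambler who always wagers $u$, and that gambler wins very little before the epoch ends. A small quadratic correction handles wagers larger than $\theta$. The full proof is in Appendix A.

**Theorem 6.** *Fix $\theta\in(0,1]$.*

*(a) If $S_k(\theta)$ is not $2$-dense, then $B$ is not $k$-universal.*

*(b) If no $S_k(\theta)$, $k\ge1$, is $2$-dense, then $B$ is not universal.*

*Proof.* We use a doubling leader. Let $t_j$ be the number of rounds played before epoch $j$. Note that a gambler's wealth at most doubles on each round.

(a) In epoch $j$, the leader takes $\beta$ from Lemma 5 with $R=j2^{t_j}$ and $\delta=2^{-j}$. Consider $k$ gamblers with total initial wealth $W_0$. In epochs $j<W_0$ the casino always announces $+1$, so these epochs end. Every later epoch starts with total wealth at most $W_02^{t_j}\le R$, and the casino applies the lemma. All epochs end, and the total wealth stays bounded because $\sum_j2^{-j}<\infty$.

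(b) Let $w_j=2^{-t_j-2j}$, so that $w_e/w_j$ is an integer for $e\le j$. In epoch $j$, the leader takes $\beta$ from Lemma 5 with
$$k=\sum_{e\le j}w_e/w_j,\qquad R=2/w_j,\qquad\delta=2^{-j}.$$
These parameters depend only on the history.

Now let $N^1,N^2,\ldots$ be any $B$-gamblers. By inserting gamblers with no money into the list, we may assume $N^j_0\le j$. In epoch $j$, the casino applies the lemma to the team made of $w_e/w_j$ copies of $N^e$ for each $e\le j$. This team has total wealth $V^j/w_j$, where $V^j=\sum_{e\le j}w_eN^e$.

Passing from $V^{j-1}$ to $V^j$ at time $t_j$ adds at most $w_j\,j2^{t_j}\le2^{-j}$. During epoch $j$, the lemma lets $V^j$ rise by at most $w_j\delta\le2^{-j}$. By induction, $V^j\le2$ at the start of epoch $j$ and throughout it, which justifies each use of the lemma. So all epochs end, and $N^e\le2/w_e$ from epoch $e$ onward. ∎

To apply Theorem 6 we need gaps in $S_k(\theta)$, which we find by counting. Let $\nu(\ell)=|B\cap[\ell,\theta]|$.

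**Lemma 7.** *Let $\ell_0\ge\dots\ge\ell_k>0$ satisfy $\ell_j/\ell_{j+1}\ge2\nu(\ell_j)$ for $j<k$. Then some $u\in(0,3(k+1)^2\ell_0]$ has $\operatorname{dist}(u,S_k(\theta))\ge\ell_k$.*

*Proof.* Suppose $|u-(x_1+\dots+x_k)|<\ell_k$, where the $x_i$ are as in the definition of $S_k(\theta)$ and $|x_1|\ge\dots\ge|x_k|$. Let $j\in\{0,\dots,k\}$ be the largest index such that $|x_i|\ge\ell_{i-1}$ for all $1\le i\le j$. All later terms are smaller than $\ell_j$ in absolute value. Hence $u$ lies within $(k+1)\ell_j$ of $x_1+\dots+x_j$.

There are at most $\prod_{i=0}^{j-1}2\nu(\ell_i)\le\ell_0/\ell_j$ possibilities for $(x_1,\dots,x_j)$. So the points $u$ arising with a given $j$ have measure at most $2(k+1)\ell_0$. Over all $j$, the measure is at most $2(k+1)^2\ell_0$, which is too small to cover the interval. ∎

The upper and lower bounds now match.

**Theorem 8.**

*(a) A set $B$ is $1$-universal if and only if it is $2$-dense.*

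*(b) For $p>0$, the set $\{n^{-p}:n\ge1\}$ is $k$-universal if and only if $(1+1/p)^k\ge2$.*

*(c) Suppose $B\cap(0,\theta]=\{b_1>b_2>\cdots\}$ with $b_n\to0$. If $B$ is universal, then $b_n\ge n^{-p}$ for some $p>0$ and all large $n$. If the sequence is regular, this condition is also sufficient, and a finite team is enough.*

*Proof.* (a) For small $u>0$ we have $\operatorname{dist}(u,S_1(1))=\operatorname{dist}(u,B)$. Apply Theorems 3 and 6(a).

(b) Let $q=1+1/p$. If $(n+1)^{-p}\le v\le n^{-p}$, then
$$\operatorname{dist}(v,B)\le pn^{-p-1}\le p2^{p+1}v^q.$$
So $B$ is $q$-dense, and Theorem 3 gives sufficiency.

For necessity take $\theta=1$, so that $\nu(\ell)\le\ell^{-1/p}$. Apply Lemma 7 with $\ell_0<1$ and $\ell_{j+1}=\ell_j^q/2$. Then $\ell_k$ is a constant multiple of $\ell_0^{q^k}$. If $q^k<2$, then $\ell_k/\ell_0^2\to\infty$ as $\ell_0\to0$. Thus $S_k(1)$ is not $2$-dense, and Theorem 6(a) applies.

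(c) Suppose no such $p$ exists, and fix $k$. There are arbitrarily large $n$ with $b_n<n^{-6k}$. For such an $n\ge2$, set $\ell_j=(2n)^{-2k-j}$ for $0\le j\le k$. Each $\ell_j$ is at least $n^{-6k}$, so $\nu(\ell_j)<n$. Lemma 7 applies with $\ell_k=\ell_0^{3/2}$, and so $S_k(\theta)$ is not $2$-dense. Since $k$ was arbitrary, Theorem 6(b) shows that $B$ is not universal.

Conversely, suppose the sequence is regular and $b_n\ge n^{-p}$ for large $n$. Write $\gamma_n=\log(b_n/b_{n+1})$. Then
$$n\gamma_n\le C\sum_{m\le n}\gamma_m=C\log(b_1/b_{n+1})=O(\log n).$$
It follows that $\gamma_n=O((n+1)^{-1/2})=O(b_{n+1}^{1/(2p)})$. For $v\in[b_{n+1},b_n]$ we have $v-b_{n+1}\le v\gamma_n$. So $B$ is $(1+\frac1{2p})$-dense, and Theorem 3 applies for large enough $k$. ∎

The condition of Theorem 4 is also exact, and the deterministic constructions are effective. The next two results are proved in Appendix A.

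**Theorem 9.** *If $B$ does not have bounded ratios, there is a leader with the following property. For every randomized $B$-gambler there is a sequence on which the leader succeeds while his wealth is almost surely bounded.*

Call a sequence *$B$-random* if no computable $B$-gambler succeeds on it. A sequence is *Kurtz random* if it lies in no effectively closed set of measure zero [8].

**Corollary 10.** *Let $B=\{b_n\}$, where $(b_n)$ is a computable regular sequence of rationals in $(0,1]$. If $b_n\ge n^{-p}$ for some $p$ and all large $n$, then $B$-randomness coincides with computable randomness. Otherwise some $B$-random sequence is not Kurtz random.*

## 6 Future Work

Our criteria for one gambler, deterministic or randomized, cover every wager set. For teams using irregular sets, we have not closed the gap between the sufficient condition of Theorem 3 and the necessary condition of Theorem 6. In particular, we do not know whether every universal set is $k$-universal for some finite $k$. It also remains to classify all pairs $(A,B)$ in which neither set is universal.

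## A Proofs

### Proof of Lemma 5

Write $S=S_k(\theta)$. Since $S$ contains $0$ and is not $2$-dense, there are rationals $u,\Delta>0$ with
$$\Delta<\operatorname{dist}(u,S),\qquad \frac{48R^2u^2}{\theta^2\Delta}+\Delta<\delta.\tag{3}$$
Set
$$\kappa=\frac{\Delta}{16R^2},\qquad d=\kappa\theta^2,\qquad\beta=\frac d{2u},\qquad T=\frac{4R}d.$$
Because $\Delta<u$, we have $\beta<\frac12$.

Count rounds from the start of the epoch. Let $N\in[0,\infty)^k$ be the vector of wealths, $W$ their sum, and $x$ the vector of signed wagers. Define
$$P=W-\kappa\|N\|_2^2,\qquad h=\sum_ex_e-2\kappa\langle N,x\rangle.$$
The casino announces $s=-1$ if $h>u$, and $s=+1$ otherwise. The resulting change in $P$ is exactly
$$sh-\kappa\|x\|_2^2=su-|h-u|-\kappa\|x\|_2^2.$$

Suppose $W\le2R$ before the round. Since $|x_e|\le N_e$, we have $|2\kappa\langle N,x\rangle|\le2\kappa W^2\le\Delta/2$. There are two cases.

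- If every $|x_e|\le\theta$, then $\sum_ex_e\in S$, and so $|h-u|\ge\Delta/2\ge d$.
- Otherwise, $\kappa\|x\|_2^2\ge\kappa\theta^2=d$.

In both cases the change in $P$ is at most $su-d$.

We claim that up to and including the last round of the epoch,
$$W_t\le W_0+\delta-dt/2.\tag{4}$$
This holds at $t=0$. Suppose it holds at all times before $t$. Then the total wealth was at most $2R$ at those times, so
$$P_t\le P_0+uG_t-dt,\qquad\text{where }G_t=s_1+\dots+s_t.$$
Also $P_0\le W_0$, and $W_t\le2W_{t-1}\le4R$ gives $W_t\le P_t+16\kappa R^2=P_t+\Delta$.

The leader's stake is at most $3$, so Lemma 1 gives $\beta G_t-\beta^2t\le\log3$. Multiplying by $u/\beta=2u^2/d$ yields
$$uG_t\le3u^2/d+dt/2.$$
Combining these bounds,
$$W_t\le W_0+3u^2/d+\Delta-dt/2.$$
By (3), $3u^2/d+\Delta<\delta$, which proves (4).

Inequality (4) gives the required bound on wealth. Since $W_t\ge0$, it also forces $t\le4R/d$, so the epoch ends within $T$ rounds. ∎

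### Proof of Theorem 9

Let $K_j=8e^{j^2}$. Since $B$ does not have bounded ratios, there are $\beta_j\in(0,\frac12]$ with
$$B\cap[\beta_j/K_j,\ K_j\beta_j]=\emptyset.$$
Take the doubling leader who uses $\beta_j$ in epoch $j$. During that epoch, draw the outcomes independently with mean $2\beta_j$.

By (1), the logarithm of her stake has conditional drift at least $\beta_j^2$ per round, and it never exceeds $\log3$. By optional stopping, the expected length of epoch $j$ is at most $(\log3)/\beta_j^2$. So she succeeds almost surely.

Fix a deterministic $B$-gambler and let $U_t=\log(1+N_t)$. For a wager $x$ placed from wealth $N$, put $f=x/(1+N)$. By (1), the conditional drift of $U$ on a round of epoch $j$ is at most $2\beta_j|f|-f^2/4$. This quantity is

- always at most $4\beta_j^2$;
- at most $2\beta_j^2/K_j$ if $|x|<\beta_j/K_j$;
- at most $0$ if $|x|>K_j\beta_j$ and $U\le j^2$, since then $|f|\ge8\beta_j$.

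Fix $L>0$ and stop $U$ when it first reaches $L$. Use the first bound in epochs $j<\sqrt L$. In later epochs, one of the other two bounds applies on every round before stopping. The expectation of the stopped process at any time is therefore at most
$$U_0+4\sqrt L\log3+\sum_j\frac{2\log3}{K_j}\ \le\ U_0+5\sqrt L+1.$$
Since $U\ge0$, the probability that $U$ ever reaches $L$ is at most $(U_0+5\sqrt L+1)/L$. Letting $L\to\infty$ shows that the gambler's wealth is almost surely bounded.

For a randomized gambler, Fubini's theorem now shows that for almost every sequence, the leader succeeds and his wealth is bounded with probability one. Any such sequence proves the theorem. ∎

### Proof of Corollary 10

Every computably random sequence is $B$-random. Suppose $b_n\ge n^{-p}$ for large $n$, and take a sequence that is not computably random. It is standard that some gambler with exactly computable rational wealth is then unbounded on it [8]. Use this gambler as the leader.

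By the proof of Theorem 8(c), $B$ is $q$-dense for some $q>1$. Let $\rho$ round to a nearest element of $B\cup(-B)$, which is computable on rationals. The team built in Theorems 2 and 3 then uses only exact rational arithmetic. Its members are computable, and one of them succeeds, so the sequence is not $B$-random.

Now suppose no such $p$ exists. By the proof of Theorem 8(c), no $S_k(1)$ is $2$-dense. For rational $u$, the distance from $u$ to $S_k(1)$ is computable to any precision, because replacing terms of absolute value below $b_n$ by zero changes a sum by at most $kb_n$. Rationals satisfying (3) can therefore be found by enumeration. So the leader of Theorem 6(b) is computable, as is the deadline $T$ of each of her epochs.

The sequences on which every epoch meets its deadline form an effectively closed set. The leader succeeds on all of them. Her wealth is a nonnegative martingale under fair coin flips, so this set has measure zero. Applying the casino of Theorem 6(b) to the countable family of all computable $B$-gamblers produces a sequence in this set on which all of them stay bounded. That sequence is $B$-random but not Kurtz random. ∎
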